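# Algorithmic Minimal Sufficient Statistics: a Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that an algorithmic minimal sufficient statistic for a string is simple given any other sufficient statistic for that string. We also give a direct proof of the theorem on the structure function of a strongly sufficient statistic. Both proofs use only enumeration and counting.

## 1 Introduction

Let $x$ be a binary string and $A$ a finite set containing it. We can describe $x$ by a program for $A$ and the position of $x$ in $A$. When this description is nearly as short as possible, $A$ is called a sufficient statistic for $x$. A sufficient statistic is minimal if no much simpler set is sufficient. Vereshchagin [3] calls a sufficient statistic *strong* if a short total program maps $x$ to it, and establishes two properties.

1. The structure function of a strong sufficient statistic is a shift of that of $x$ [3, Theorem 7].
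2. If $A$ is a minimal sufficient statistic and $B$ is a strong sufficient statistic, then $C(A|B)\approx 0$ [3, Theorem 9, due to Chelnokov].

We take the second property as the main theorem, and prove it in Section 4. The first is proved independently in Section 5.

The proof of (2) in [3] uses (1), the symmetry of information, and a theorem of [7] relating minimal models to the number $\Omega_i$ of strings of complexity at most $i$. Later versions, [4, Theorem 13] (as quoted in [2]) and [6, Theorem 17], no longer assume that $B$ is strong. The arguments known to us still pass through the numbers $\Omega_i$. One replaces a model by a "standard" model, proves that a standard model is equivalent to some $\Omega_i$, and compares these numbers for different $i$. See [2, Theorem 8 and Lemmas 9, 18] for this machinery; our account of the proofs in [4, 6] is from memory.

Our proof needs none of these tools. We write all models of small two-part length one after another in a single list, *keeping repetitions*. Minimality forces every occurrence of $x$ to be near the end of the list. Hence $A$ and $B$ are near each other, and $A$ is specified by its offset from $B$.

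Cutting an enumeration into blocks to obtain models is an idea of [1, 7]. It is also known that the structure function of $x$ determines the distance from $x$ to the end of the list of strings of bounded complexity (see [7] and [5, Theorem 3]). What we add is the list with repetitions, which locates all sufficient statistics for $x$ at once.

## 2 Kolmogorov complexity

We follow the notation of [3]. The length of a string $p$ is $l(p)$, and $\log i$ means $\lceil\log_2 i\rceil$. In error terms such as $c\log N$ or $O(\log N)$, the logarithm is understood to be at least 1. Hidden constants depend only on the programming language and the encodings.

For the interpreter $D$, the complexity $C(u|v)$ is the least length of a program $p$ with $D(p,v)=u$. The complexity $C(u)$ corresponds to empty $v$. The *total* complexity $CT(u|v)$ is defined in the same way, except that $D(p,\cdot)$ must halt on all inputs. As in [3], $D$ is optimal up to an additive constant for both $C$ and $CT$. A finite set $A$ is represented by its code $[A]$ under a fixed computable bijection between finite sets and strings.

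Besides counting programs, we use only the following way to bound complexity.

**Coding rule.** Suppose a fixed algorithm computes $u$ from $v$ and from advice consisting of a constant number of natural numbers and strings. Suppose the numbers are $O(N)$, and all the strings except possibly one have length $O(N)$. Then $C(u|v)$ is at most the total length of the strings plus $O(\log N)$. If the algorithm with this advice halts for every $v$, the same bound holds for $CT(u|v)$.

Indeed, write the numbers and the lengths of the short strings in a self-delimiting code. Then write the strings, with the exceptional one last, and use the optimality of $D$.

## 3 Algorithmic sufficient statistics

A *model* (or *statistic*) for $x$ is a finite set $A\ni x$. Specifying $x$ by a shortest program for $A$ and its index in $A$, we get

$$C(x)\le C(A)+\log|A|+O\big(\log(C(A)+\log|A|)\big).\tag{1}$$

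The *structure function* of $x$ is

$$g_x(j)=\min\{C(T)\mid x\in T,\ \log|T|\le j\},$$

and $g_A$ stands for $g_{[A]}$. The following definitions are those of [3]. A model $A$ for $x$ is called

- *$\varepsilon$-sufficient* if $C(A)+\log|A|\le C(x)+\varepsilon$;
- *$\varepsilon$-strong* if $CT(A|x)\le\varepsilon$;
- *$\delta,\gamma$-minimal* if $g_x(\log|A|+\gamma+\delta)>C(A)-\delta$.

Thus minimality says that $x$ belongs to no set $T$ with

$$C(T)\le C(A)-\delta\quad\text{and}\quad \log|T|\le\log|A|+\gamma+\delta.\tag{2}$$

This property is preserved when $\gamma$ is decreased.

## 4 Algorithmic minimal sufficient statistics

**Theorem 1.** *There is a constant $c$ with the following property. Let $A$ and $B$ be $\varepsilon$-sufficient statistics for $x$, and let $m=C(x)+\varepsilon$. If $A$ is $\delta,(\varepsilon+c\log m)$-minimal, then*

$$C(A|B)\le\delta+O(\log m).$$

*Proof.* We build a list in which each sufficient statistic occupies a segment, and cut it into blocks so large that minimality forbids $x$ to occur in any of them. Both $A$ and $B$ must then meet the short piece left over at the end. Let $a=C(A)$.

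*Constructing the list:* Run all programs $q$ of length at most $m$ in parallel on the empty input. Whenever some $q$ outputs a non-empty set $S$ with $|S|\le 2^{m-l(q)}$, append a *segment* of exactly $2^{m-l(q)}$ entries. It consists of the elements of $S$, with the last one repeated as often as needed. We keep track of the boundaries of the segments.

The programs of each length contribute at most $2^m$ entries, so the final list has at most $(m+1)2^m$ entries. By sufficiency, both $A$ and $B$ get segments. A shortest program for $A$ gives it a segment of length $2^{m-a}$.

*Proving that $x$ occurs only near the end:* For $0\le i\le m$, cut the list from its beginning into *blocks* of exactly $2^{m-i}$ entries. What remains is a *tail* of fewer than $2^{m-i}$ entries.

There are at most $(m+1)2^i$ blocks. Given $m$, $i$ and the number of a block, we can generate the list until that block is filled. So the set $T$ of strings in any block satisfies

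$$C(T)\le i+c_1\log m,\qquad \log|T|\le m-i,$$

for an integer constant $c_1$. Choose

$$i=a-\delta-c_1\log m.$$

If this number is negative, then $C(A|B)\le a+O(1)\le\delta+O(\log m)$ and we are done. Otherwise $0\le i\le m$.

By (1), $m\le a+\log|A|+\varepsilon+c_2\log m$ for an integer constant $c_2$. Hence every block satisfies

$$C(T)\le a-\delta,\qquad \log|T|\le\log|A|+\varepsilon+(c_1+c_2)\log m+\delta.$$

Set $c=c_1+c_2$. These are then the inequalities (2), so no block contains $x$. Every occurrence of $x$ is in the tail.

*Finding $A$ given $B$:* We may assume $A\ne B$. Consider the first segment of $B$ and a segment of $A$ of length $2^{m-a}$. Both contain $x$, so both meet the tail. Therefore fewer than $2^{m-i}$ entries lie between them, and so fewer than $2^{a-i}$ segments of length $2^{m-a}$ lie between them.

Given $B$ and $m$, we can generate the list and find the first segment of $B$. To get from there to $A$, it suffices to know $a$, the direction (one bit), and how many segments of length $2^{m-a}$ to skip ($a-i$ bits). Thus

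$$C(A|B)\le a-i+O(\log m)=\delta+O(\log m).\qquad\square$$

Theorem 9 of [3] is a special case.

**Corollary 2.** *For some constant $c'$ the following holds for every string $x$ of length $n$ and all $\varepsilon,\delta\le n$. If $A$ is a $\delta,c'(\varepsilon+\log n)$-minimal $\varepsilon$-sufficient statistic for $x$, and $B$ is an $\varepsilon$-sufficient statistic for $x$, then $C(A|B)\le c'(\varepsilon+\delta+\log n)$.*

*Proof.* Here $m\le 2n+O(1)$. For large $c'$ we have $\varepsilon+c\log m\le c'(\varepsilon+\log n)$, so Theorem 1 applies. Its bound $\delta+O(\log n)$ is at most the required one when $c'$ is large. $\square$

The statement in [3] also assumes that $B$ is $\varepsilon$-strong and that $|B|\le|A|$. Neither assumption was needed.

## 5 Strongly sufficient statistics

We turn to the first property. The next theorem is Theorem 7 of [3], with an explicit coefficient of $\varepsilon$.

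**Theorem 3.** *Let $A$ be an $\varepsilon$-strong $\varepsilon$-sufficient statistic for $x$, and let $k=\log|A|$. For every natural $j$, with $N=C(A)+k+j$,*

$$g_x(j+k)-O(\log N)\le g_A(j)\le g_x(j+k)+3\varepsilon+O(\log N).$$

The proof in [3] selects the large sections of a single model for $x$ and then repairs the result using Lemma A.4 of [7]. We select the large sections of the *union of all* models with given parameters, and no repair is needed. The last step, splitting an enumeration that comes in few rounds, is a known device for improving descriptions (see [6, Section 3]).

*Proof.* For the left inequality, let $M\ni[A]$ witness $g_A(j)$. Take the union of all sets $S$ with $[S]\in M$ and $|S|\le2^k$. It contains $x$, has at most $2^{j+k}$ elements, and has complexity at most $C(M)+O(\log N)$.

For the right inequality, let $p$ be a total program of length at most $\varepsilon$ that maps $x$ to $[A]$, and write $f(u)=D(p,u)$. Let $i=g_x(j+k)$. Since $A$ is itself a model for $x$, we have $i\le C(A)$.

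Run all programs of length at most $i$. Whenever one of them outputs a set of at most $2^{j+k}$ strings, add these strings to a set $U$, initially empty, and call this a *round*. There are fewer than $2^{i+1}$ rounds. The final set $U$ contains $x$ and has fewer than $2^{i+j+k+1}$ elements. Define $t$ by

$$2^t\le|\{u\in U\mid f(u)=[A]\}|<2^{t+1}.$$

Note that $t\le i+j+k\le N$.

*Proving that $t$ is large:* Given $A,p,i,j,k$, we can enumerate the preimages of $[A]$ in $U$. The string $x$ is specified by its $(t+1)$-bit number in this enumeration, so $C(x)\le C(A)+\varepsilon+t+O(\log N)$. Sufficiency gives $C(A)+k\le C(x)+\varepsilon$. Therefore

$$k-t\le2\varepsilon+O(\log N).\tag{3}$$

*Constructing a model for $[A]$:* Call a string *heavy* once it has at least $2^t$ preimages under $f$ in the current set $U$. Fewer than $2^{i+j+k+1-t}$ strings ever become heavy, and $[A]$ is one of them.

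Since $f$ is total, after each round we can compute the set of strings that have just become heavy. Split it into groups of $2^j$ strings and at most one smaller group. Altogether there are at most $2^{i+k+1-t}$ full groups and at most $2^{i+1}$ smaller ones.

The group containing $[A]$ is specified by $p,i,j,k,t$ and its ordinal number, which takes $i+2+\max\{k-t,0\}$ bits. By (3), its complexity is at most $i+3\varepsilon+O(\log N)$. It has at most $2^j$ elements, which proves the inequality. $\square$

Finally, when $A$ is strong, Theorem 1 holds for total complexity as well. This gives Theorem 12 of [3] and the affirmative answer to Question 1 of [3], already obtained in [4]. The deduction is the counting argument from the proof of [3, Theorem 12], which we include for completeness.

**Theorem 4.** *If, under the assumptions of Theorem 1, $A$ is also $\varepsilon$-strong, then $CT(A|B)\le\delta+3\varepsilon+O(\log m)$.*

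*Proof.* Let $p$ and $f$ be as in the previous proof. Order the values of $f$ on $B$ by decreasing number of preimages in $B$, breaking ties lexicographically. As $x\in B$, the string $[A]$ occurs in this ordering. Let it be in place $r$, where $2^s\le r<2^{s+1}$. Then $[A]$ has at most $|B|/2^s$ preimages in $B$.

We can specify $x$ by a shortest program for $B$, a shortest program mapping $B$ to $A$, the program $p$, and the index of $x$ among these preimages. Hence

$$C(x)\le C(B)+C(A|B)+\varepsilon+\log|B|-s+O(\log m).$$

By the sufficiency of $B$ and Theorem 1, $s\le\delta+2\varepsilon+O(\log m)$.

Now consider the algorithm that takes a finite set, orders the values of $f$ on it in the same way, and outputs the $r$th value (or the empty string if there is none). It is total and maps $B$ to $A$. Its advice is $p$ and the $s+1$ bits of $r$. Thus

$$CT(A|B)\le\varepsilon+s+O(\log m)\le\delta+3\varepsilon+O(\log m).\qquad\square$$
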